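# The tradeoff between size and strength in first-choice product line formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In first-choice product line design, a firm selects at most $b$ of $n$ candidate products for $K$ customer types, each of which takes its favorite available option. Successive integer formulations of this problem have had tighter relaxations. We ask how tight a formulation of a given size can be. Suppose that products have a fixed number $d$ of numerical attributes and that preferences have algebraic descriptions of bounded complexity. For every $\varepsilon>0$ and $1\le t\le b$, we construct an exact formulation of size $n^t\,\mathrm{poly}(n,K)$ with integrality gap $O((b/t)^{1-1/d+\varepsilon})$, and an approximation algorithm with the same guarantee. By comparison, the formulation of Bertsimas and Mišić has worst-case gap $b$ even with one attribute. For every $d\ge2$, the exponent $1-1/d$ is optimal. On instances with additive piecewise linear utilities and $n$ large relative to $b$, every linear relaxation with at most $n^t$ inequalities, chosen independently of the segment sizes, has gap $\Omega((b/t)^{1-1/d}/\log(2b/t))$. This bound needs no complexity assumption. Under the Gap Exponential Time Hypothesis, the exponent is also optimal among all polynomial-time algorithms.

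**Key words:** product line design; first-choice models; integrality gap; extended formulations; approximation algorithms.

## 1. Introduction

A firm that designs a product line must account for substitution, since a product added for one segment can draw another segment away from a more profitable purchase. The first-choice model captures this effect by giving each segment a ranking of the products. The resulting *product line design* (PLD) problem asks for the most profitable line of at most $b$ products.

Exact methods for this problem rest on mixed-integer optimization (MIO), and their speed depends on the quality of the linear relaxation. Bertsimas and Mišić (2019) gave a formulation that is tighter than its predecessors and integral for one customer type. They used it to select five of 3584 products in a conjoint study in about ten minutes. Later work has tightened it further.

These results compare particular formulations with one another. They do not say how much further improvement is possible, or what it costs in size. They also treat the rankings as arbitrary, whereas in conjoint analysis the rankings are generated from product attributes.

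In this paper, we determine the exponent of the best worst-case integrality gap in terms of the size of the formulation and the number of attributes. We make three contributions.

1. **A stronger formulation.** Suppose that there are $d$ attributes, with $d$ fixed, and that preferences have bounded algebraic complexity (Assumption 1). This covers vector, ideal-point and piecewise linear partworth models, as well as lexicographic and screening rules. We give an exact formulation of size $n^t\,\mathrm{poly}(n,K)$ with gap $O((b/t)^{1-1/d+\varepsilon})$, and an algorithm with the same ratio (Theorem 1). For linear utilities and $d\ge2$, the exponent $1-1/d$ improves to $1-1/\lfloor d/2\rfloor$.

2. **A matching limit on all linear formulations.** For $d\ge2$ and large $n$, no formulation of size $n^t$ whose constraints are independent of the segment sizes can improve the exponent $1-1/d$, even for additive piecewise linear utilities (Theorem 2). For arbitrary rankings, it follows that the worst-case gap of the Bertsimas–Mišić formulation is within a factor $O(\log^5(2b))$ of the best attainable at polynomial size.

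3. **A matching limit on all algorithms.** For $d\ge2$ and the same additive utilities, no polynomial-time algorithm has ratio $O(b^{1-1/d-\varepsilon})$ unless the Gap Exponential Time Hypothesis fails (Theorem 3).

These are worst-case results for a cardinality constraint and nonnegative profits. The polynomial in Theorem 1 has a large degree, and we do not claim a practical speedup. The hard instances use profits that span an exponential range. For linear utilities our upper and lower bounds do not match.

Section 2 discusses earlier work. Section 3 develops the formulation, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the electronic companion.

## 2. Literature review

Integer formulations of first-choice PLD begin with McBride and Zufryden (1988) and Belloni et al. (2008). Bertsimas and Mišić (2019) proved that their relaxation is contained in both. Ma (2023) added inequalities that link customer types, and Khalid and Sturt (2025) used some of these to obtain a formulation that is both tighter and smaller. We know of no gap bound for these formulations that is sublinear in $b$ for arbitrary profits and rankings of unrestricted length. Our lower bound applies to all of them.

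Aouad et al. (2018) showed that the problem with arbitrary rankings is NP-hard to approximate within $n^{1-\varepsilon}$, and gave a guarantee that is logarithmic in the range of profits. Better results are known for short preference lists (Feldman et al. 2019) and for special families of rankings (Honhon et al. 2012, Aouad et al. 2021). Closest to our upper bound is the work of Chalermsook et al. (2012). They study pricing when customers screen items on $d$ attributes and buy the cheapest item that passes. Their ratio has exponent $1-4^{1-d}$ in the number of items. Their unit-demand problem is a special case of ours, and Corollary 1 lowers this exponent to $1-1/\lceil d/2\rceil+\varepsilon$.

Our construction uses partition theorems from geometry (Matoušek 1992, Agarwal et al. 2013, Guth and Katz 2015). Dynamic programming over simple regions, analyzed by partitioning an unknown optimum, appears in Adamaszek et al. (2019). We turn the dynamic program into linear constraints as in Martin et al. (1990), and scale them by a separation argument like that of Carr and Vempala (2002). The difficulty specific to PLD is that a subproblem must remember which customers are safe from products chosen elsewhere. We show that a summary of constant complexity suffices, at an arbitrarily small loss in the exponent.

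Lower bounds on the size of linear formulations originate with Yannakakis (1991) and were extended to approximations by Braun et al. (2015). Gajarský et al. (2015) gave bounds for exact formulations of independent sets of a fixed size. We follow the lifting method of Chan et al. (2016), Göös et al. (2016) and Kothari et al. (2017), applied to linear systems of the kind used by Grigoriev (2001) and Schoenebeck (2008). We prove the versions that we need. Our computational lower bound adapts the reduction of Dinur and Manurangsi (2018) from two to $d$ variables per constraint, using a theorem of Janzer (2021) in place of their agreement theorem.

## 3. Method

Section 3.1 defines the problem and Section 3.2 defines the strength of a formulation. Section 3.3 gives a dynamic program, which Section 3.4 converts into an MIO model.

### 3.1. Background

There are $n\ge2$ products with profits $\pi_i\ge0$, and a no-purchase option $0$. Customer type $k\in\{1,\dots,K\}$ has size $\lambda^k\ge0$ and a ranking $\sigma^k$ of $\{0,\dots,n\}$, in which lower ranks are preferred. Only ratios of profits matter below, so we do not require the sizes to sum to one.

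A *line* is a set $S$ of at most $b$ products, where $1\le b\le n$. Each type takes its best option in $S\cup\{0\}$. We write $\Pi(S)$ for the total profit and $Z^*$ for its maximum over lines. The case $b=n$ is the unconstrained problem.

A *sale* is a pair $s=(k,i)$ with $\sigma^k(i)<\sigma^k(0)$, and $\mathcal E$ is the set of all sales. The *top set* of $s$ is
$$T_s=\{j:\sigma^k(j)\le\sigma^k(i)\}.$$
A set $S$ *realizes* $s$ if type $k$ buys $i$ from $S$, that is, if $S\cap T_s=\{i\}$. We write $I(S)$ for the set of sales that $S$ realizes.

A subset of a Euclidean space has *complexity at most $\kappa$* if it is a Boolean combination of at most $\kappa$ sets $\{g>0\}$, where each $g$ is a polynomial of degree at most $\kappa$.

**Assumption 1.** *The input includes a vector $a_i\in\mathbb Q^d$ for each product. For each sale $s$, it includes a region $R_s\subseteq\mathbb R^d$ of complexity at most $\kappa$, with rational coefficients, such that $T_s=\{j:a_j\in R_s\}$. The numbers $d$ and $\kappa$ are constants.*

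The following models satisfy this assumption when they produce no ties. Each type may have its own parameters and its own no-purchase threshold.

1. **Polynomial utilities of bounded degree.** These include ideal-point models and models with interactions. For linear utilities, every region is a halfspace.
2. **Additive partworths.** We call utilities $u^k(a)=\sum_{j=1}^d f^k_j(a_j)$ *five-piece additive* if each $f^k_j$ is affine on each of at most five intervals that partition $\mathbb R$. Jumps are allowed. Here $\kappa=4d+5^d$ suffices.
3. **Non-compensatory rules.** These include lexicographic rules that order each attribute upward or downward. They also include conjunctive or disjunctive threshold screening followed by any of the rules above.

### 3.2. Formulations and their strength

With $x_0=1$, the formulation of Bertsimas and Mišić (2019) is
$$
\begin{aligned}
\text{maximize}\quad&\sum_{k=1}^K\sum_{i=1}^n\lambda^k\pi_i\,y^k_i\\
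\text{subject to}\quad&\sum_{i=0}^n y^k_i=1&&\forall k,\\
&0\le y^k_i\le x_i,\qquad \sum_{j:\,\sigma^k(j)>\sigma^k(i)}y^k_j\le1-x_i&&\forall k,\ i\in\{0,\dots,n\},\\
&\sum_{i=1}^n x_i\le b,\qquad x_1,\dots,x_n\in\{0,1\}.
\end{aligned}\tag{1}
$$
For binary $x$, the constraints force $y$ to record the choices of the types. Our lower bounds concern the following much wider class.

**Definition 1.** A *linear formulation* consists of a polyhedron and affine functions $r_1,\dots,r_K$ on it. For every line $S$, the polyhedron must contain a point at which each $r_k$ equals the profit of the option that type $k$ chooses from $S$. The formulation may depend on $b$, the preferences and the profits, but not on $\lambda$. Its *size* is its number of inequalities. Its *gap* is the supremum over $\lambda$ of $(\max\sum_k\lambda^kr_k)/Z^*$.

Any number of auxiliary variables and equations is allowed, and the formulation need not be efficiently constructible. Independence from $\lambda$ excludes the single inequality stating that the objective is at most $Z^*$. The gap of an MIO model means the gap of its relaxation.

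**Proposition 1.** *Formulation (1) has gap at most $b$. There are instances with linear utilities in one attribute on which its gap is arbitrarily close to $b$.*

In the worst case, then, formulation (1) gains nothing from attribute structure.

### 3.3. A dynamic program over sets of sales

For $I\subseteq\mathcal E$, let $P(I)$ be the set of products that occur in $I$. We call $I$ *realizable* if $P(I)$ realizes every sale in $I$. Each set $I(S)$ is realizable, and so is each subset of a realizable set.

Two sets of sales are *separated* if no product occurring in one belongs to the top set of a sale in the other. Separated sets have no product in common. Realizable subsets of separated sets have a realizable union, so separated sets can be optimized independently.

The *descriptor* of a sale $s=(k,i)$ lists $a_i$, the coefficients of the polynomials that define $R_s$, and the truth table that combines them. It lies in $\mathbb R^q$, where $q$ depends only on $d$ and $\kappa$. Fix a constant $\ell$. A *state* is the set of all sales whose descriptors lie in some subset of $\mathbb R^q$ of complexity at most $\ell$.

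The states can be listed in polynomial time. Indeed, each sale defines a hyperplane in the fixed-dimensional space of polynomials of degree at most $\ell$. The set of sales at which a polynomial is positive is determined by the face of this arrangement that contains the polynomial.

Fix an integer $1\le t\le b$ and weights $w\in\mathbb R_+^{\mathcal E}$. A *node* is a pair $(X,m)$, where $X$ is a state and $1\le m\le b$. Two kinds of *move* are available at $(X,m)$.

- A *stop* selects a set $S$ of at most $\min\{m,t\}$ products and *captures* the sales in $I(S)\cap X$.
- A *split* selects two child nodes $(X_1,m_1)$ and $(X_2,m_2)$, where $X_1,X_2\subseteq X$ are separated and $m_1+m_2\le m$.

Define
$$V(X,m)=\max\Big\{\max_{\text{stops}}w\big(I(S)\cap X\big),\ \max_{\text{splits}}\big[V(X_1,m_1)+V(X_2,m_2)\big]\Big\}.\tag{2}$$
By induction on $m$, $V(X,m)$ is the weight of a realizable subset of $X$ with at most $m$ products. It is nondecreasing in both arguments.

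Set $\tau=1-1/d$ in general. If $d\ge2$ and every region is a halfspace, set $\tau=1-1/\lfloor d/2\rfloor$ instead.

**Proposition 2.** *Under Assumption 1, for every $\varepsilon>0$ there are constants $\ell$ and $C$, depending only on $d,\kappa,\varepsilon$, with the following property. After a polynomial-time perturbation of the attribute data that preserves all top sets, every line $S$ and every $w\ge0$ satisfy*
$$w(I(S))\le\rho\,V(\mathcal E,b),\qquad\text{where }\rho=\lceil C(b/t)^{\tau+\varepsilon}\rceil .$$

The proof (Section EC.1.2) divides the products of $S$ into about $r$ cells, so that the region of each realized sale meets only about $r^\tau$ cells. Retaining a random $r^{-\tau}$ fraction of the cells then removes most cannibalization between them. Recursion makes the subproblems increasingly hard to describe, so we simplify them after every $h$ rounds. Each simplification costs a factor polynomial in $h$, while the number of products falls exponentially in $h$.

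### 3.4. Mixed-integer optimization model

We introduce a continuous variable $f_\mu$ for each move $\mu$, and add the following constraints to (1):
$$
\begin{aligned}
&\sum_{\mu\text{ at }v}f_\mu=\mathbb I\{v=(\mathcal E,b)\}+\sum_{\text{splits }\mu\text{ with child }v}f_\mu&&\text{for every node }v,&&(3a)\\
&y^k_i\le\rho\sum_{\text{stops }\mu\text{ capturing }(k,i)}f_\mu&&\text{for every sale }(k,i),&&(3b)\\
&f\ge0.&&&&(3c)
\end{aligned}
$$
Children are counted with multiplicity in (3a). These constraints say that the sales vector, divided by $\rho$, is dominated by a mixture of solutions of the dynamic program. They involve neither $\pi$ nor $\lambda$.

**Theorem 1.** *Suppose that Assumption 1 holds. Fix $\varepsilon>0$, and let $1\le t\le b$.*

*(a) Formulation (1) together with (3) is an exact formulation of the PLD problem with $n$ binary variables. Its size is $n^t(nK)^{O(1)}$ and its gap is $O((b/t)^{\tau+\varepsilon})$.*

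*(b) The formulation, and a line whose profit is within a factor $O((b/t)^{\tau+\varepsilon})$ of $Z^*$, can be computed deterministically in time $n^t$ times a polynomial in the input length.*

*The implied constants depend only on $d$, $\kappa$ and $\varepsilon$.*

With $t=1$ and two attributes, the gap falls from $b$ to $O(b^{1/2+\varepsilon})$ at polynomial size. For linear utilities, the same bound holds with up to five attributes.

Theorem 1 also applies to the unit-demand pricing problem of Chalermsook et al. (2012). There, each customer has a budget and a minimum level for each of $d$ attributes. She buys the cheapest item that meets all the minimums, if she can afford it.

**Corollary 1.** *For fixed $d$ and $\varepsilon>0$, this pricing problem with $N$ items has a polynomial-time $O(N^{1-1/\lceil d/2\rceil+\varepsilon})$-approximation.*

## 4. Limits on formulations and algorithms

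Section 4.1 shows that $d$ attributes can encode constraints on $d$ variables. Sections 4.2 and 4.3 apply this encoding to formulations and to algorithms.

### 4.1. Encoding constraints as preferences

A *constraint system* has $d$ disjoint sets $V_1,\dots,V_d$ of $N$ variables each, an alphabet $\Sigma$, and $b$ constraints. A constraint $e$ has a scope $(e_1,\dots,e_d)\in V_1\times\dots\times V_d$ and a set of *allowed* tuples in $\Sigma^d$. Let $\mathrm{opt}$ be the largest number of constraints that one assignment satisfies.

We create a product $(e,\alpha)$ for every constraint $e$ and every $\alpha\in\Sigma^d$, allowed or not. Thus $n=b|\Sigma|^d$. We number the products in lexicographic order of $(e_1,\alpha_1)$, breaking ties arbitrarily. Products $(e,\alpha)$ and $(e',\alpha')$ *clash* if $e_j=e'_j$ and $\alpha_j\ne\alpha'_j$ for some $j$.

There is one customer type for each product, and we require the following.

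> **(R)** The products that type $k$ prefers to option $0$ are product $k$ and the products $i<k$ that clash with $k$. Among these, product $k$ is ranked last.

We set $\pi_i=n^i$. For $k=(e,\alpha)$, we set $\lambda^k=1/\pi_k$ if $e$ allows $\alpha$, and $\lambda^k=0$ otherwise. The allowed tuples therefore enter only through $\lambda$.

The clash relation is that of Feige et al. (1996), and geometrically growing profits were used by Aouad et al. (2018). What matters here is that $d$ attributes are enough to produce (R).

**Proposition 3.** *Let $d\ge2$.*

*(a) Property (R) can be obtained from five-piece additive utilities in $d$ attributes. It can also be obtained from linear utilities in $(2d+3)3^d$ attributes. For fixed $d$, both constructions take polynomial time.*

*(b) We have $Z^*\le\mathrm{opt}+1$.*

*(c) For an assignment $\xi$, let $S_\xi$ be the line of the $b$ products that agree with $\xi$. Every type $k\in S_\xi$ buys product $k$ from $S_\xi$. In particular, $Z^*\ge\mathrm{opt}$.*

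### 4.2. Theoretical comparison with all linear formulations

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all integers $d\ge2$ and $1\le t\le b$. For infinitely many $n$, there are $n$ products and $K=n$ types with five-piece additive utilities in $d$ attributes for which every linear formulation of size at most $n^t$ has gap at least*
$$\frac{c\,(b/t)^{1-1/d}}{d^4\log(2db/t)}.$$
*The same bound holds for linear utilities in $(2d+3)3^d$ attributes.*

The proof (Section EC.1.6) starts from $b$ linear equations that look consistent on every small set of coordinates, although few of them can hold at once. It replaces each coordinate by an inner product of two long vectors. One vector determines the line, and the other determines the segment sizes. A small formulation cannot certify that every resulting objective has a low optimum.

Theorems 1 and 2 together identify the tradeoff. Under Assumption 1, for fixed $d\ge2$, $\kappa\ge4d+5^d$ and $t$ above a constant, size $(nK)^{\Theta(t)}$ buys a worst-case gap of $(b/t)^{1-1/d}$, up to an arbitrarily small error in the exponent. In particular, a bounded gap requires size $n^{\Omega(b)}$ already with two attributes. Up to the constant in the exponent, this is the cost of listing all lines.

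Letting $d$ grow gives the corresponding statement for arbitrary rankings.

**Corollary 2.** *Let $1\le t\le b$. For arbitrary rankings there is a linear formulation of size $n^t+O(nK)$ and gap at most $\lceil b/t\rceil$. For infinitely many $n$, there are instances with $K=n$ on which every linear formulation of size at most $n^t$ has gap $\Omega\big((b/t)/\log^5(2b/t)\big)$.*

Without structure in the rankings, no polynomial-size strengthening of (1) can therefore reduce its worst-case gap by more than a polylogarithmic factor in $b$.

### 4.3. Theoretical comparison with all efficient algorithms

The Gap Exponential Time Hypothesis (Gap-ETH; see Dinur and Manurangsi 2018) asserts that there are $\delta,\gamma>0$ with the following property. No algorithm running in time $O(2^{\delta M})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates more than $\gamma M$ clauses.

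**Theorem 3.** *Assume Gap-ETH, and fix $d\ge2$, $\varepsilon>0$ and any function $F$. No algorithm running in time $F(b)$ times a polynomial in the input length has approximation ratio $O(b^{1-1/d-\varepsilon})$ for five-piece additive utilities in $d$ attributes. The same holds for linear utilities in $(2d+3)3^d$ attributes.*

## 5. Conclusions

For preferences of bounded algebraic complexity in $d\ge2$ attributes, the exponent $1-1/d$ governs the best worst-case gap of a linear formulation of a given size. Under Gap-ETH, it also governs the best ratio of a polynomial-time algorithm. The Bertsimas–Mišić formulation is nearly optimal in the worst case for arbitrary rankings, but it can be improved by a polynomial factor when the rankings come from a fixed number of attributes in this way.

Two questions remain open. For linear utilities in $d$ attributes, our results place the exponent between $1-O(1/\log d)$ and $1-1/\lfloor d/2\rfloor$, and we do not know its value. We also do not know whether a small part of (3), generated as needed, would help in computation.

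---

# Electronic companion

## EC.1. Proofs

### EC.1.1. Proof of Proposition 1

In the relaxation, $y^k_i\le x_i$, and $y^k_i=0$ if type $k$ ranks $i$ below $0$. The objective is therefore at most $\sum_{i=1}^n x_i\Pi(\{i\})\le bZ^*$.

For the lower bound, let $n=K=2b$ and $M>1$. Set $\pi_i=M^i$ and $\lambda^k=M^{-k}$. Type $k$ has utility $-i$ for product $i$ and $-k-1/2$ for option $0$. If $i$ is the smallest index in a line, every buyer takes $i$. Hence $Z^*\le\sum_{j\ge0}M^{-j}=M/(M-1)$.

Now set $x_i=1/2$ for all products, $y^1_1=y^1_0=1/2$, and $y^k_1=y^k_k=1/2$ for $k\ge2$. Each type puts half its mass on its first choice, so this point is feasible in the relaxation. Its value is at least $b$. Letting $M\to\infty$ completes the proof. $\square$

### EC.1.2. Proof of Proposition 2

We use four known facts. The implied constants in the first three depend only on $d$ and $\kappa$.

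- **(F1)** For any $m\ge r$ points in $\mathbb R^d$, there is a nonzero polynomial $g$ of degree at most $E=E(r)=O(r^{1/d})$ such that each connected component of $\{g\ne0\}$ contains at most $m/r$ of the points (Guth and Katz 2015; Agarwal et al. 2013, Theorem 2.1).
- **(F2)** If $g$ has degree at most $E$, then $\{g\ne0\}$ has $O(E^d)$ components. The zero set of a nonzero polynomial of degree at most $\kappa$ meets $O(E^{d-1})$ of them (Barone and Basu 2012; Agarwal et al. 2013, Sections 2 and 4).
- **(F3)** Let $d\ge2$ and $2\le u<m$. Any $m$ points in $\mathbb R^d$ can be partitioned into classes of between $u$ and $2u$ points, each enclosed in a simplex, with the following property. Every hyperplane with at most $u$ of the points on one side crosses $O((m/u)^{1-1/\lfloor d/2\rfloor}+\log(m/u))$ of the simplices (Matoušek 1992).
- **(F4)** In bounded dimension, connected components and coordinate projections of sets of bounded complexity have bounded complexity (Basu et al. 2006).

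We choose constants $r$, $h$ and $\ell$, in that order. Let $\chi=C_0(r^\tau+\log r)$, where $C_0\ge1$ depends only on $d,\kappa$ and is large enough for Step 2. Fix an integer $r\ge2$ with $4\chi\le r^{\tau+\varepsilon/2}$, and let $E=E(r)$.

**Step 1: perturbation.** Subtract a small positive constant from each polynomial that defines a region. This preserves the top sets and ensures that none of these polynomials vanishes at a product.

Next, replace $a_i$ by
$$a_i+\delta\,\big(i,\ i^{E+1},\ \dots,\ i^{(E+1)^{d-1}}\big).$$
For any $\binom{E+d}{d}$ products, consider the determinant formed by evaluating all monomials of degree at most $E$ at those products. It is a polynomial in $\delta$ of bounded degree. Its leading coefficient is a generalized Vandermonde determinant with distinct positive nodes and distinct exponents, and so is nonzero.

Only polynomially many values of $\delta$ are roots of these determinants. We can therefore find, in polynomial time, a nonroot small enough to preserve the signs of the region polynomials at all products. After this change, each nonzero polynomial of degree at most $E$ vanishes at fewer than $\binom{E+d}{d}$ products.

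**Step 2: partitioning the products.** We claim that there is a constant $\nu$ with the following property. For every realizable $I$ with $m$ products, $P(I)$ can be partitioned into at most $\nu$ nonempty classes $P_j$ such that:

- each class has at most $\max\{m/r,1\}$ products;
- the attribute vectors of $P_j$ lie in a *cell* $\Omega_j\subseteq\mathbb R^d$ of complexity at most $\nu$;
- for each $s\in I$, the region $R_s$ meets at most $\chi$ cells.

Since $I$ is realizable, $R_s$ contains exactly one product of $P(I)$ for each $s\in I$. If $m<4r$, singleton cells therefore suffice. Assume that $m\ge4r$.

In the general case, apply (F1). The cells are the components that contain a product of $P(I)$, together with a singleton for each product of $P(I)$ on the zero set. Their number and complexity are bounded by Step 1, (F2) and (F4).

Suppose that $R_s$ meets a cell other than the one containing the product of $s$. That cell also contains a product outside $R_s$, so it is not a singleton. Since it is connected, one of the $\kappa$ polynomials defining $R_s$ vanishes in it. By (F2), there are $O(r^{1-1/d})$ such cells.

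In the halfspace case, apply (F3) with $u=\lfloor m/(2r)\rfloor$, and take the simplices as cells. There are at most $m/u\le4r$ of them. The boundary of $R_s$ has one product of $P(I)$ on one side. It crosses every simplex that meets $R_s$, except possibly the simplex of that product. This proves the claim.

**Step 3: one round of separation.** Retain each cell independently with probability $1/(2\chi)$. For a retained cell $\Omega_j$, define
$$G_j=\{s=(k,i)\in\mathcal E:\ a_i\in\Omega_j,\ \text{and }R_s\text{ meets no other retained cell}\}.$$
The sets $G_j$ are pairwise separated. By (F4), each is defined by a set of descriptors of complexity at most a constant $E_1$, which depends only on $d,\kappa,r$.

Let $I_j$ consist of the sales of $I\cap G_j$ whose product is in $P_j$. A given sale of $I$ belongs to some $I_j$ with probability at least
$$\frac1{2\chi}\Big(1-\frac{\chi}{2\chi}\Big)=\frac1{4\chi}.$$
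Some outcome therefore satisfies $\sum_jw(I_j)\ge w(I)/(4\chi)$.

**Step 4: simplifying a description.** Map each descriptor to the vector of its nonconstant monomials of degree at most $E_1$. These vectors lie in $\mathbb R^{q'}$, where $q'$ depends only on $d,\kappa,r$. Polynomials of degree at most $E_1$ become affine functions on $\mathbb R^{q'}$.

Call a set of sales *basic* if it consists of all sales mapped into some relatively open simplex. The set $\mathcal E$ is basic. Every basic set is described by the signs of at most $2q'+1$ affine functions.

Let $X$ be basic, and let $G$ be a set of sales defined by the signs of $u$ affine functions. We claim that $X\cap G$ is a union of at most
$$(u+2q'+1)^{q'(q'+1)}\tag{EC.1}$$
basic sets.

The $u$ functions divide the simplex of $X$ into relatively open polytopes, which have at most $(u+2q'+1)^{q'}$ vertices in total. By Carathéodory's theorem, any point of one of these polytopes lies in the relative interior of a simplex spanned by at most $q'+1$ of its vertices. Each function defining $X$ or $G$ is nonnegative throughout this simplex or nonpositive throughout it. Its sign is therefore constant on the relative interior. Counting the possible vertex sets gives (EC.1).

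**Step 5: $h$ rounds.** Let $X$ be basic, and let $I\subseteq X$ be realizable with $m$ products. Apply Steps 2 and 3 to $I$, then to each $I_j$, and so on for $h$ rounds.

This produces at most $\nu^h$ subsets of $I$, with total weight at least $w(I)/(4\chi)^h$. Each has at most $\max\{m/r^h,1\}$ products. Each lies in the intersection of $X$ with the $h$ sets $G_j$ along its branch. These intersections are pairwise separated, because two branches are separated in the first round in which they differ.

Apply Step 4 to each intersection, with $u=hE_1$, and keep the basic set that carries the most weight of the corresponding subset. The loss (EC.1) is a polynomial in $h$ whose degree does not depend on $h$. Fix $h$ so large that this loss is at most $r^{h\varepsilon/2}$, and write $H=r^h$.

We obtain at most $\nu^h$ pairwise separated basic sets $X_l\subseteq X$, and sets $I_l\subseteq I\cap X_l$, such that
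$$|P(I_l)|\le\max\{m/H,1\},\qquad\sum_l|P(I_l)|\le m,\qquad\sum_lw(I_l)\ge H^{-(\tau+\varepsilon)}w(I).\tag{EC.2}$$
We discard those $l$ for which $I_l$ is empty.

**Step 6: induction.** Choose $\ell$ so that every union of at most $\nu^h$ basic sets is a state. We show the following by induction on $j\ge0$. If $X$ is basic and $I\subseteq X$ is realizable with $1\le m\le\min\{b,tH^j\}$ products, then
$$V(X,m)\ge H^{-j(\tau+\varepsilon)}w(I).$$
For $j=0$, use the stop $S=P(I)$. For $j\ge1$, apply Step 5. Splitting off the sets $X_l$ one at a time, and using monotonicity, gives
$$V(X,m)\ge\sum_lV\big(X_l,|P(I_l)|\big).$$
The induction hypothesis and (EC.2) now give the claim.

Finally, take $X=\mathcal E$, $I=I(S)$ and $j=\lceil\log_H(b/t)\rceil$; the case $I(S)=\emptyset$ is trivial. Since $H^j\le Hb/t$, the proposition holds with $C=H^{\tau+\varepsilon}$. $\square$

### EC.1.3. Proof of Theorem 1

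Let $\mathcal Y\subseteq\mathbb R^{\mathcal E}$ be the set of vectors that satisfy (3) for some $f$. It is a polyhedron, and it is closed under decreasing coordinates. We first show that
$$\max_{y\in\mathcal Y}w\cdot y=\rho\,V(\mathcal E,b)\qquad\text{for all }w\ge0.\tag{EC.3}$$
Multiplying (3a) by $V(v)$ and summing over nodes gives
$$\sum_\mu f_\mu\Big(V(\text{node of }\mu)-\sum_{\text{children }v\text{ of }\mu}V(v)\Big)=V(\mathcal E,b).$$
By (2), the coefficient of a split is nonnegative, and the coefficient of a stop is at least the weight that it captures. Together with (3b), this gives $w\cdot y\le\rho V(\mathcal E,b)$. Equality is attained by letting $f_\mu$ count the uses of $\mu$ in an optimal recursion tree and making (3b) tight.

Now let $S$ be a line, and suppose that the indicator vector of $I(S)$ is not in $\mathcal Y$. Then some $w$ satisfies $w(I(S))>\sup_{y\in\mathcal Y}w\cdot y$. Since $\mathcal Y$ is closed under decreasing coordinates, $w\ge0$. This contradicts (EC.3) and Proposition 2. Hence (3) removes no integer solution of (1), and the formulation is exact.

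Take $w_{(k,i)}=\lambda^k\pi_i$. By (EC.3), the relaxation has value at most $\rho V(\mathcal E,b)$. The dynamic program returns a realizable set $I$ with at most $b$ products, and
$$V(\mathcal E,b)=w(I)\le\Pi(P(I))\le Z^*\le\rho\,V(\mathcal E,b).$$
This proves both the gap bound and the approximation guarantee. There are $(nK)^{O(1)}$ nodes and splits, and at most $n^t+1$ stops at each node. The bounds on size and running time follow. $\square$

### EC.1.4. Proof of Corollary 1

Round each price up to the nearest customer budget, or to infinity if it exceeds all budgets. This does not reduce revenue. Create a product for each pair of an item and a budget value, with that value as its price and profit. Number the products in nondecreasing order of price. Each customer ranks her acceptable, affordable products by number, followed by option $0$.

A rounded price vector gives a line of at most $b=N$ products with the same revenue. Conversely, a line gives a price vector with the same revenue if each item receives its lowest offered price.

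Each top set is defined by $d+1$ threshold conditions, one for each attribute and one for the product number. After replacing values by ranks, we can write them as $n_l(i)\le c_l$ for $l=1,\dots,d+1$, with integers $n_l(i)$ and $c_l$. They all hold exactly when
$$\sum_{l=1}^{d+1}(d+2)^{-c_l}\,(d+2)^{n_l(i)}<d+\tfrac32.$$
This standard rescaling makes every region a halfspace in the $d+1$ attributes $(d+2)^{n_l(i)}$. Theorem 1 with $t=1$ gives the result. $\square$

### EC.1.5. Proof of Proposition 3

**Part (a), additive utilities.** The first attribute of a product is its number $i$. For $j\ge2$, attribute $j$ of $(e,\alpha)$ is the position of $(e_j,\alpha_j)$ in the lexicographic order of $V_j\times\Sigma$.

Fix a type $k=(e,\alpha)$. For $j\ge2$, let $f^k_j$ equal $2$ at the positions $(e_j,\alpha')$ with $\alpha'\ne\alpha_j$, and $0$ elsewhere. For $i=(e',\alpha')$, let
$$f^k_1(i)=-\frac{i}{4n}+\begin{cases}2&\text{if }i<k,\ e'_1=e_1\text{ and }\alpha'_1\ne\alpha_1,\\0&\text{for all other }i<k,\\1&\text{if }i=k,\\-2d&\text{if }i>k.\end{cases}$$
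By our numbering, the first case is an interval of indices. Each partworth thus has at most five pieces. Give option $0$ utility $1/2$.

Apart from the term $-i/(4n)$, which only breaks ties, product $k$ has utility $1$. Earlier products that clash with $k$ have utility at least $2$. All other products have utility at most $0$. This gives (R).

**Part (a), linear utilities.** Identify each $V_j$ with $\{1,\dots,N\}$ and $\Sigma$ with $\{1,\dots,|\Sigma|\}$. Let $M=16d|\Sigma|^2$. For $k=(e,\alpha)$ and $i=(e',\alpha')$, define
$$U^k(i)=\sum_{j=1}^d\frac{(\alpha_j-\alpha'_j)^2}{1+M(e_j-e'_j)^2}-\frac12\big(1-M^{i-k}\big)^2.$$
Then $U^k(k)=0$. The sum is always at most $M/16$. It is at least $1$ if the products clash, and at most $1/16$ otherwise. The subtracted term lies in $[1/8,1/2]$ if $i<k$, and is at least $(M-1)^2/2$ if $i>k$. Hence $U^k(i)\ge1/2$ for earlier clashing products, and $U^k(i)\le-1/16$ for all other $i\ne k$.

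Let the utility of $i$ be $U^k(i)$ times the product of the $d$ denominators, and give option $0$ utility $-1/32$. This gives (R).

The utility is linear in $(2d+3)3^d$ attributes of $i$. Each attribute is a monomial in $e'$, of degree at most two in each variable, multiplied by one of $1$, $\alpha'_j$, $(\alpha'_j)^2$, $M^i$ or $M^{2i}$. A sufficiently small change in the weight of the attribute $M^i$ removes all ties.

**Part (b).** Fix a line. A type $k$ that does not buy product $k$ contributes at most $1/n$, so such types contribute at most $1$ in total. A type $k$ that buys product $k$ contributes $1$ if its tuple is allowed, and $0$ otherwise.

The products bought by their own types do not clash, since otherwise the later type would prefer the earlier product. They therefore belong to distinct constraints and agree with a single assignment. At most $\mathrm{opt}$ of them are allowed.

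**Part (c).** No two products of $S_\xi$ clash, so the claim follows from (R). $\square$

### EC.1.6. Proof of Theorem 2

Let $s_0=16d^2t$. If $b<s_0$, the claimed bound is at most $1$ for small $c$. Assume therefore that $b\ge s_0$, and set
$$N=\lceil s_0^{1-1/d}b^{1/d}\rceil,\qquad g=\lceil\log_2(64dN/s_0)\rceil,\qquad r=4dg,\qquad m=rdN,\qquad D=2rdt.$$
Note that $g\ge6$. Fix a prime $p>\max\{2^b,b+r\}$ and a primitive complex $p$th root of unity $\omega$. All expectations below are uniform.

We give each of the $dN$ variables its own block of $r$ coordinates of $z\in\mathbb F_p^m$. For $\theta\in\mathbb F_p^b$, let $|\theta|$ be the number of nonzero entries.

**Lemma EC.1.** *There are $b$ equations $L_e(z)=\beta_e$, where each $L_e$ is a linear form in the blocks of a scope $(e_1,\dots,e_d)\in V_1\times\dots\times V_d$, such that:*

*(i) every $z$ satisfies at most $m$ of the equations;*

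*(ii) if $|\theta|\le4D$, then $\sum_e\theta_eL_e$ has at least $|\theta|/2$ nonzero coefficients.*

*Proof.* Choose the $b$ scopes independently and uniformly. For a set of $s$ variables with $1\le s\le s_0$, the expected number of scopes inside it is at most $b(s/N)^d\le s^2/s_0$. The probability that it contains at least $gs$ scopes is thus at most
$$\Big(\frac{3s}{gs_0}\Big)^{gs}\le\Big(\frac{s}{2s_0}\Big)^{gs}.$$
There are at most $(3dN/s)^s$ such sets. The total failure probability is at most
$$\sum_{s\ge1}\Big(\frac{3dN}{s_0}\,2^{-g}\Big)^s\le\sum_{s\ge1}(3/64)^s<1.$$
We may therefore fix scopes such that every set of $s\le s_0$ variables contains at most $gs$ of them.

Let $c_1,\dots,c_b\in\mathbb F_p^r$ be the columns of a Cauchy matrix. All square submatrices of this matrix are nonsingular, so a nontrivial combination of $j\le r$ columns has at least $r-j+1$ nonzero entries. Let $L_e$ have coefficient vector $c_e$ on each of its $d$ blocks.

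To prove (ii), call a variable *heavy* if it occurs in more than $r/2$ equations of the support of $\theta$. There are at most $2d|\theta|/r\le s_0$ heavy variables. At most $2dg|\theta|/r=|\theta|/2$ scopes consist only of heavy variables.

Hence at least $|\theta|/2$ equations of the support contain a variable that is not heavy. If such a variable occurs in $j\ge1$ equations of the support, its block has at least $r-j+1\ge j$ nonzero coefficients in $\sum_e\theta_eL_e$. Summing over these variables gives (ii).

To obtain (i), choose $\beta$ uniformly. The probability that some $z$ satisfies $m+1$ equations is at most $p^m\,2^b\,p^{-(m+1)}<1$. $\square$

Let $\mathrm{val}(z)$ be the number of equations that $z$ satisfies. A *$D$-subcube* is a subset of $\mathbb F_p^m$ obtained by fixing at most $D$ coordinates.

**Lemma EC.2.** *There is a function $\varphi:\mathbb F_p^m\to\mathbb R$ with nonnegative average on every $D$-subcube, such that $\mathbb E[\varphi]=1$ and $\mathbb E[\varphi\cdot\mathrm{val}]=b$.*

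*Proof.* Define
$$\varphi(z)=\sum_{|\theta|\le2D}\omega^{\sum_e\theta_e(L_e(z)-\beta_e)}.$$
This is real, because the index set is closed under negation.

Let $J$ be a set of at most $D$ coordinates. Averaging over the other coordinates leaves exactly the terms for which $\sum_e\theta_eL_e$ involves only $J$. Call their index set $\Theta_J$. A sum of two members of $\Theta_J$ has at most $4D$ nonzero entries, and then at most $2D$ by Lemma EC.1(ii). Thus $\Theta_J$ is a group.

For fixed $z_J$, the average is the sum of a character over $\Theta_J$. It therefore equals $0$ or $|\Theta_J|$. Since $\Theta_\emptyset=\{0\}$ by (ii), we have $\mathbb E[\varphi]=1$.

Now let $J$ consist of the $rd\le D$ coordinates of equation $e$. Then $\Theta_J$ contains the $e$th unit vector. If $z_J$ violates equation $e$, the character is nontrivial and the average is $0$. Hence $\mathbb E[\varphi\cdot\mathbb I\{L_e=\beta_e\}]=1$, and summing over $e$ completes the proof. $\square$

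Let $L$ be a positive integer and $Q=p^L$. For $\xi,\eta\in(\mathbb F_p^L)^m$, let $\xi\circ\eta\in\mathbb F_p^m$ have coordinates $\langle\xi_j,\eta_j\rangle$. The next lemma is a form of the rectangle decomposition of Göös et al. (2016) and Kothari et al. (2017).

**Lemma EC.3.** *Let $m\ge0$ and $D\ge-1$ be any integers, and let $\psi:\mathbb F_p^m\to\mathbb R$ have positive average on every $D$-subcube. (For $D=-1$ there is no condition.) There is a constant $C$, independent of $L$, such that all sets $A,B\subseteq(\mathbb F_p^L)^m$ satisfy*
$$\mathbb E\big[\mathbb I\{\xi\in A,\ \eta\in B\}\,\psi(\xi\circ\eta)\big]\ge-C\,L^{D+1}Q^{-(D+1)/2}.$$

*Proof.* We call the left side the *contribution* of $A\times B$, and use induction on $D$. For $D=-1$, take $C=\max|\psi|$.

Let $D\ge0$, and write $\psi(z)=\sum_u\hat\psi(u)\omega^{u\cdot z}$. Since $\hat\psi(0)>0$, we can choose $\delta\in(0,1)$ with $\delta\sum_{u\ne0}|\hat\psi(u)|\le\hat\psi(0)$. Call a nonempty set $A$ *spread* if, for every nonempty $J\subseteq\{1,\dots,m\}$, each value of $\xi_J$ is taken by at most a fraction $\delta Q^{-|J|/2}$ of $A$.

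*Spread sets.* Suppose that $A$ and $B$ are both spread, and let $u\ne0$ have support $J$. The matrix with entries $\omega^{u\cdot(\xi\circ\eta)}$, indexed by $\xi_J$ and $\eta_J$, is $Q^{|J|/2}$ times a unitary matrix. The distributions of $\xi_J$ on $A$ and of $\eta_J$ on $B$ each have squared Euclidean norm at most $\delta Q^{-|J|/2}$. The average of $\omega^{u\cdot(\xi\circ\eta)}$ over $A\times B$ therefore has modulus at most $\delta$. By the choice of $\delta$, the contribution of $A\times B$ is nonnegative.

*Removing a piece.* Suppose that $A$ is not spread; the case of $B$ is symmetric. Remove from $A$ a subset $A'$ on which some $\xi_J$ is constant and which makes up more than a fraction $\delta Q^{-|J|/2}$ of $A$. Divide $A'\times B$ into $Q^{|J|}$ rectangles according to the value of $\eta_J$.

On each rectangle, the coordinates $(\xi\circ\eta)_J$ are fixed. If $|J|\le D+1$, apply the induction hypothesis to the corresponding restriction of $\psi$, with parameter $D-|J|$. It shows that the rectangle contributes at least
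$$-Q^{-2|J|}\cdot C'L^{D}Q^{-(D+1-|J|)/2}.$$
One constant $C'\ge\max|\psi|$ serves for all of the finitely many restrictions. If $|J|>D+1$, the same bound holds trivially. The removed piece $A'\times B$ thus contributes at least
$$-C'L^DQ^{-(D+1)/2}\cdot Q^{-|J|/2}.\tag{EC.4}$$

*Summing the pieces.* Continue removing pieces until one set is empty or both are spread. Each removal multiplies $|A||B|$ by at most $1-\delta Q^{-|J|/2}$. This product starts at no more than $Q^{2m}$ and is at least $1$ before the last removal. The sum of $Q^{-|J|/2}$ over all removals is therefore at most $1+2m\delta^{-1}\ln Q=O(L)$. Summing (EC.4) proves the lemma. $\square$

**The instances.** Apply the construction of Section 4.1 to the scopes of Lemma EC.1, with alphabet $\Sigma=(\mathbb F_p^L)^r$. Either utility model of Proposition 3(a) may be used. Then $K=n=bQ^{rd}$, and assignments are vectors $\xi\in(\mathbb F_p^L)^m$.

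Each $\eta\in(\mathbb F_p^L)^m$ defines allowed tuples as follows: $\xi$ satisfies constraint $e$ when $\xi\circ\eta$ satisfies equation $e$. This condition depends only on the values of $\xi$ on the scope of $e$. Let $\lambda(\eta)$ be the resulting segment sizes.

The rankings and profits do not depend on $\eta$. By Lemma EC.1(i) and Proposition 3(b), $Z^*\le m+1$ for every $\eta$.

**A small formulation has a large value.** Suppose that a linear formulation of size at most $n^t$ has value at most $b/2$ for every $\lambda(\eta)$. We show that this is impossible for large $L$.

By Farkas' lemma, the function $b/2-\sum_k\lambda^k(\eta)r_k$ equals, on the polyhedron, a nonnegative constant plus a nonnegative combination of the slacks of the inequalities. The multipliers depend only on $\eta$.

Evaluate this identity at a fixed point that represents $S_\xi$. The slacks there depend only on $\xi$, as do the values $r_k(\xi)\ge0$. By Proposition 3(c),
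$$\sum_k\lambda^k(\eta)r_k(\xi)=\mathrm{val}(\xi\circ\eta)+\sum_k\lambda^k(\eta)\,\mathbb I\{k\notin S_\xi\}\,r_k(\xi).$$
It follows that
$$\frac b2-\mathrm{val}(\xi\circ\eta)=\sum_{j=1}^{n^t+n+1}F_j(\xi)\,G_j(\eta)\tag{EC.5}$$
for nonnegative functions $F_j$ and $G_j$.

Each term is at most $b/2$ everywhere, so $\max F_j\cdot\max G_j\le b/2$. By integrating over level sets, we can write each term as a nonnegative combination of indicators of rectangles, with total weight at most $b/2$.

Let $\psi=\varphi+1/2$, which has positive average on every $D$-subcube. Multiply (EC.5) by $\psi(\xi\circ\eta)$ and take expectations. Since $n^t=b^tQ^{D/2}$, Lemma EC.3 bounds the right side below by
$$-3b^tQ^{D/2}\cdot\frac b2\cdot C\,L^{D+1}Q^{-(D+1)/2}.$$
This bound does not depend on the formulation, and it tends to $0$ as $L\to\infty$.

The distribution of $\xi\circ\eta$ tends to the uniform distribution on $\mathbb F_p^m$. By Lemma EC.2, the left side therefore tends to
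$$\mathbb E\Big[\psi\cdot\Big(\frac b2-\mathrm{val}\Big)\Big]\le\Big(\frac b2-b\Big)+\frac b4=-\frac b4.$$
This is a contradiction for all large $L$.

**The gap.** For large $L$, every formulation of size at most $n^t$ thus has value above $b/2$ for some $\lambda(\eta)$. Its gap is at least $b/(2m+2)$. Finally,
$$m=4d^2gN\le128\,d^4g\,t^{1-1/d}b^{1/d}\qquad\text{and}\qquad g=O(\log(2db/t)),$$
which gives the stated bound. $\square$

### EC.1.7. Proof of Corollary 2

For the upper bound, use (1) and (3) with only the node $(\mathcal E,b)$, only its stops, and $\rho=\lceil b/t\rceil$. Any line can be partitioned into $\rho$ possibly empty groups of at most $t$ products. Adding weight $1/\rho$ to the stop of each group satisfies (3), so the formulation is valid. Each stop captures profit at most $Z^*$, so the gap is at most $\rho$.

For the lower bound, apply Theorem 2 with $d=\max\{2,\lceil\log_2(b/t)\rceil\}$. Then $(b/t)^{1/d}\le2$ and $d=O(\log(2b/t))$. $\square$

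### EC.1.8. Proof of Theorem 3

We use the following result of Janzer (2021, Theorem 1.6). Let $\ell\ge2$ be even, and let $W$ be obtained from a fixed multigraph by replacing its edges with internally disjoint paths of length $\ell$. Then every graph on $j$ vertices with no subgraph isomorphic to $W$ has $O(j^{1+1/\ell})$ edges.

Suppose that an algorithm as in the theorem exists, and let $\delta,\gamma$ be the constants of Gap-ETH. We choose constants in the following order.

1. An integer $r\ge2$, large in terms of $d$, $\delta$ and the degree of the polynomial in the running time.
2. An even integer $\ell>1/\varepsilon$.
3. Integers $s$ and $T$ such that $(1-1/r)^s+s^2(1-r^{1-\ell})^T\le\gamma/2$.
4. A large integer $N$.

Let $W$ have $s$ *branch vertices*, with each pair joined by $T$ paths of length $\ell$. All these paths are internally disjoint.

**The reduction.** Take a 3-CNF formula with $M$ clauses, where $M$ is large. Let $V=V_1\cup\dots\cup V_d$, with $|V_j|=N$. We call the members of $V$ vertices, to distinguish them from the Boolean variables.

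Distribute the clauses as evenly as possible among the *tags* in $\{1,\dots,r\}^V$. A vertex $v$ *owns* a clause if coordinate $v$ of its tag equals $1$. Each vertex owns $M/r+O(1)$ clauses.

A *valid label* of $v$ is an assignment to the Boolean variables of its clauses that satisfies all of those clauses. Labels can be encoded in an alphabet of size at most $2^{4M/r}$. There is one constraint for each scope in $V_1\times\dots\times V_d$, so $b=N^d$. It requires the $d$ labels to be valid and to agree on their shared Boolean variables.

If no tuple is allowed, the formula is unsatisfiable. Otherwise, form the PLD instance of Section 4.1. Here $b$ is constant and $n\le b\,2^{4dM/r}$. By the choice of $r$, constructing the instance, running the algorithm and evaluating its line take time $O(2^{\delta M})$.

**Satisfiable formulas.** In this case $\mathrm{opt}=b$. By Proposition 3(c), the algorithm returns a line of profit $\Omega(b^{1/d+\varepsilon})=\Omega(N^{1+d\varepsilon})$.

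**Formulas far from satisfiable.** Suppose that every assignment violates more than $\gamma M$ clauses, and fix any labeling. Form a graph on the vertices with valid labels, joining two of them when their labels agree on all shared variables. We claim that this graph contains no copy of $W$.

Suppose that it contains one. Call a clause *good* if both of the following hold:

- some branch vertex owns it;
- for each pair of branch vertices, all internal vertices of one of their $T$ paths own it.

A uniform tag fails these conditions with probability at most $\gamma/2$. For large $M$, fewer than $\gamma M$ clauses are therefore not good.

Give each Boolean variable its value at any branch vertex whose label assigns it, and an arbitrary value if there is none. If a variable occurs in a good clause, all branch vertices that assign it agree, because its value is passed along the paths. Each good clause is thus satisfied, since its variables take the values given by a branch vertex that owns it. This assignment violates fewer than $\gamma M$ clauses, a contradiction.

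By Janzer's theorem, every subgraph of the agreement graph has a vertex of degree $O(N^{1/\ell})$. Deleting such vertices one at a time shows that the graph has $O(N^{1+(d-1)/\ell})$ cliques of size $d$. Every satisfied constraint is such a clique. Proposition 3(b) now gives
$$Z^*=O\big(N^{1+(d-1)/\ell}\big).$$

The implied constants in the two cases do not depend on $N$, and $(d-1)/\ell<d\varepsilon$. For large $N$, the profit of the returned line therefore distinguishes the two cases in time $O(2^{\delta M})$. This contradicts Gap-ETH. $\square$
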